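# Small-time approximate control of a rotating linear molecule by a single electric field

Claude

*Autonomous unpublished manuscript*

**Abstract.** In [8], Chambrion and Pozzoli showed that a control potential $W$ produces the phase $e^{-i|\nabla W|^2}$ in arbitrarily small time, and applied this to a linear molecule in three electric fields. Their argument for the opposite sign runs the equation backwards in time. We ask whether a control can imitate this backward evolution. For the molecule, and on every round sphere, we prove that one field of unrestricted amplitude approximates, strongly and in arbitrarily small time, every unitary operator commuting with the isometries that fix the direction of the field. These operators include the backward free evolution and realize the transfers between eigenstates found in [8]. We also determine the reachable operators for the molecule in two fields. The proof squeezes the state into the local minima of $W$. On any closed connected manifold it yields all unitary operators, provided that $W$ is a Morse function whose 3-jets at the local minima satisfy an explicit open and dense condition.

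## 1 Introduction

### 1.1 The model

Let $(M,g)$ be a closed connected Riemannian manifold of dimension $d\ge1$. We consider the equation

$$i\partial_t\psi=\Big(-\Delta+V+\sum_{j=1}^m u_j(t)W_j\Big)\psi \tag{1}$$

in $L^2(M)$, with $V\in L^\infty(M,\mathbb R)$ and $W_j\in C^\infty(M,\mathbb R)$. The controls belong to $L^1([0,T],\mathbb R^m)$, and no bound is imposed on them. We write $\mathcal R_T(u)$ for the unitary propagator at time $T$.

Our main example has a single control. Given a unit vector $e\in\mathbb R^{d+1}$, it reads

$$i\partial_t\psi=\big(-\Delta+u(t)\,e\cdot q\big)\psi,\qquad q\in S^d. \tag{2}$$

Its propagators commute with the group $O_e\simeq O(d)$ of isometries fixing $e$. For $d=1$ this is the planar rotor. For $d=2$ it is a rigid linear molecule in a linearly polarized field. The same molecule in $m\le3$ orthogonal fields is described by

$$i\partial_t\psi=\Big(-\Delta+\sum_{j=1}^m u_j(t)q_j\Big)\psi,\qquad q=(q_1,q_2,q_3)\in S^2. \tag{3}$$

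### 1.2 Small-time controllability and the sign of the squared gradient

Unitary groups are always given the strong operator topology.

**Definition 1.** Let $\mathcal U_\tau$ be the closure, in the unitary group of $L^2(M)$, of the set of propagators $\mathcal R_T(u)$ with $0<T<\tau$. The set of *small-time reachable operators* is $\mathcal G=\bigcap_{\tau>0}\mathcal U_\tau$.

Thus one control has to serve finitely many initial states at once, and global phases are not disregarded. As in [8], $\overline{\rm Reach}_{\rm st}(\psi_0)$ is the set of states that can be approached from $\psi_0$ in arbitrarily small time. It contains $\mathcal G\psi_0$.

Extending a limit of Duca and Nersesyan on tori [12], Chambrion and Pozzoli proved [8, Theorem 2] that, for smooth real $\varphi$,

$$e^{-i\varphi/\sqrt\delta}\,e^{i\delta(\Delta-V)}\,e^{i\varphi/\sqrt\delta}\longrightarrow e^{-i|\nabla\varphi|^2}\quad\text{strongly as }\delta\to0^+.$$

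Short constant pulses give $e^{iaW}$ for $W\in{\rm span}\{W_j\}$. Hence

$$e^{iaW}\in\mathcal G\quad(a\in\mathbb R),\qquad e^{-ib|\nabla W|^2}\in\mathcal G\quad(b\ge0). \tag{4}$$

Theorem 6 of [8], in the version of July 2022, iterates (4) with coefficients $b$ of both signs. The second sign is obtained by replacing $\delta$ with $-\delta$, and an evolution of negative duration is not a trajectory of (1).

Other works use the cone generated with $b\ge0$, and take enough potentials for this cone to contain a dense vector space. For the molecule in three fields, the sign is recovered from identities such as $\sum_j|\nabla q_j|^2=2$; see [17, Lemma 3.1]. Combining phases with transport, Beauchard and Pozzoli obtained small-time global approximate controllability on $\mathbb T^d$ with $2d$ potentials [2]. Parada obtained it on $S^d$ with $d+2$ potentials [17], and Buffe, Duca and Parada on every closed connected manifold with a suitable finite family [6].

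For (2) this method stops after one step. The cone is

$$\{a\,e\cdot q-b\,(1-(e\cdot q)^2)\ :\ a\in\mathbb R,\ b\ge0\},$$

and controls of the size used in (4) cannot produce $b<0$ (see the Appendix). Approximate controllability of rotors in large time is well studied; see [4], and [7] for a single field. In small time, Boussaïd, Caponigro and Chambrion [5] treated the potential $\cos\theta$ on odd functions of the circle, with the drift replaced by a sufficiently high power of the Laplacian. Their result does not cover (2).

We therefore ask whether the step $\delta\mapsto-\delta$ can be performed by a control. In particular, is $e^{+i|\nabla W|^2}$ small-time reachable when no other potential is available to compensate the sign?

### 1.3 Main results

Let $W$ be a smooth Morse function on $M$, and let $\mathcal M$ be the set of its local minima. For $p\in\mathcal M$, let $B_p$ be the basin of attraction of $p$ for the flow of $-\nabla W$. The complement of these open sets is a finite union of stable manifolds of positive codimension, so $L^2(M)=\bigoplus_pL^2(B_p)$.

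Put $\mathcal E_p=L^2(T_pM)$ and $\mathcal E=\bigoplus_p\mathcal E_p$. Fix a smooth cutoff $0\le\chi\le1$, equal to $1$ on $[0,1]$ and supported in $[0,2)$, and fix a small $r_0>0$. In normal coordinates at $p$, define

$$(J_hf)(\exp_px)=\chi(|x|/r_0)\,(\det g(x))^{-1/4}\,h^{-d/4}f(x/\sqrt h),\qquad f\in\mathcal E_p.$$

The map $J_h:\mathcal E\to L^2(M)$ places a profile at scale $\sqrt h$ around each minimum. It is a contraction, and $\|J_hf\|\to\|f\|$ as $h\to0$.

Throughout, $\Sigma$ is a compact group of isometries, possibly trivial, that preserve $W$ and fix every point of $\mathcal M$. Our first result says that states can be squeezed to arbitrarily small scales in a short time, while their profiles stay fixed.

**Theorem 2.** *Consider (1) with $V=0$ and a single Morse potential $W$. Let $F=\bigoplus_pF_p$, where each $F_p\subset L^2(B_p)$ is finite-dimensional and $\Sigma$-invariant. For all $\varepsilon,\tau>0$ there exist a linear isometry $\Omega:F\to\mathcal E$, numbers $h_k\to0$ and operators $A_k\in\mathcal U_\tau$ such that*

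$$\|A_k\psi-J_{h_k}\Omega\psi\|\le\varepsilon\|\psi\|\qquad\text{for all }\psi\in F\text{ and all }k.$$

*Moreover, $\Omega$ commutes with $\Sigma$ and maps $F_p$ into $\mathcal E_p$.*

On spheres this leads to a complete answer.

**Theorem 3.** *For system (2), in any dimension $d\ge1$, $\mathcal G$ is the group of all unitary operators commuting with $O_e$.*

In particular, whatever (2) can approximate in some time, it can approximate in arbitrarily small time.

**Corollary 4.** *Consider the molecule (3).*

*(a) If $m=1$, then $\mathcal G$ contains $e^{it\Delta}$ for every $t\in\mathbb R$, and $e^{if(q_1)}$ for every real measurable $f$. The spherical harmonics $Y^j_{\pm j}=(\mp1)^jc_j(q_1\pm iq_2)^j$, where $c_j>0$ is a normalizing constant, satisfy*

$$(-1)^jY^j_{\pm j}\in\overline{\rm Reach}_{\rm st}(Y^j_{\mp j}),\qquad j\in\mathbb N.$$

*(b) Let $m=1$, and write two unit vectors as $\psi=\sum_\ell f_\ell(\beta)e^{i\ell\alpha}$ and $\tilde\psi=\sum_\ell\tilde f_\ell(\beta)e^{i\ell\alpha}$, in spherical coordinates around the field axis. Then $\tilde\psi\in\overline{\rm Reach}_{\rm st}(\psi)$ if and only if $\langle f_\ell,f_{\ell'}\rangle=\langle\tilde f_\ell,\tilde f_{\ell'}\rangle$ in $L^2(\sin\beta\,d\beta)$ whenever $|\ell|=|\ell'|$.*

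*(c) If $m=2$, then $\mathcal G$ is the group of unitary operators commuting with the reflection $q_3\mapsto-q_3$. If $m=3$, it is the whole unitary group.*

The transfers in (a) are those obtained with three fields in [8, Corollary 4].

The method also applies without symmetry. At $p\in\mathcal M$, choose normal coordinates in which

$$W=W(p)+Q_p(x)+C_p(x)+O(|x|^4),\qquad Q_p(x)=\sum_{a=1}^d\lambda_{p,a}x_a^2,$$

where $C_p$ is a homogeneous cubic polynomial.

**Theorem 5.** *Suppose that ${\rm span}\{W_j\}$ contains a Morse function $W$ such that*

- *(H1) the numbers $\lambda_{p,a}$, for $p\in\mathcal M$ and $1\le a\le d$, are pairwise distinct;*
- *(H2) the coefficient of $x_a^2x_b$ in $C_p$ is nonzero for all $p,a,b$, including $a=b$.*

*Then, for system (1), $\mathcal G$ is the whole unitary group.*

These conditions define an open dense subset of $C^\infty(M,\mathbb R)$. They hold, for example, for $\cos\theta+c\sin2\theta$ on the circle when $0<c<1/2$. In all the cases covered by Theorem 3, Corollary 4 and Theorem 5, the conclusion of [8, Theorem 6] is therefore true with both signs.

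Several ingredients have precedents.

- On $\mathbb R^d$, Beauchard and Pozzoli [1] used the potential $|x|^2$ to rescale space and contract time, in a system with two controls.
- Driving a wave function to the minima of a growing potential is the idea of quantum Hamiltonian descent [15]. Our Lemma 7 is a scattering statement in the spirit of [13].
- Lloyd and Braunstein [16] observed, at the level of Lie algebras, that quadratic Hamiltonians together with one of higher degree are universal.
- The use of recurrence goes back to [14], and the selection of transitions by their frequencies is standard in large-time control [4].

### 1.4 Structure of the paper

Section 2 contains the proof of Theorem 2. In Section 3 we reduce the description of $\mathcal G$ to a problem on the tangent spaces at the minima. We solve that problem for spheres in Section 4, and under (H1)–(H2) in Section 5. The Appendix shows that moderate controls cannot change the sign in (4).

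## 2 Proof of Theorem 2

Removing $V$ changes $\mathcal R_T(u)$ by at most $T\|V\|_\infty$ in norm. Hence $\mathcal G$ does not depend on $V$, and we take $V=0$ from now on.

Concatenation gives $\mathcal U_\tau\mathcal U_\sigma\subset\mathcal U_{\tau+\sigma}$, so $\mathcal G$ is a closed semigroup. If $\psi(t)$ solves (1) with control $u(t)$, then $\overline{\psi(T-t)}$ solves it with control $u(T-t)$. Therefore

$$A\in\mathcal U_\tau\ \Longrightarrow\ A^{\mathsf T}\in\mathcal U_\tau,\qquad\text{where } A^{\mathsf T}\psi:=\overline{A^{-1}\bar\psi}. \tag{5}$$

We often use *recurrence*: if a self-adjoint operator $A$ has an orthonormal eigenbasis, then $e^{-is_kA}\to I$ strongly along some sequence $s_k\to+\infty$. This follows from simultaneous Diophantine approximation.

The first lemma is the usual WKB approximation. It moves the mass, at the price of a large phase.

**Lemma 6.** *Let $\varphi\in C^\infty(M,\mathbb R)$ be small enough in $C^2$, and let $P(q)=\exp_q(2\nabla\varphi(q))$. Let $\mathcal L_P$ be the unitary operator $\psi\mapsto|{\rm Jac}\,P^{-1}|^{1/2}\,\psi\circ P^{-1}$. There is $S\in C^\infty(M,\mathbb R)$ such that*

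$$e^{-iS/\delta}e^{i\delta\Delta}e^{i\varphi/\delta}\longrightarrow\mathcal L_P\quad\text{strongly as }\delta\to0^+.$$

*Proof.* The maps $P_s(q)=\exp_q(2s\nabla\varphi(q))$, $0\le s\le1$, are diffeomorphisms. By the method of characteristics, the problem $\partial_sS_s+|\nabla S_s|^2=0$, $S_0=\varphi$, has a smooth solution, and $\partial_sP_s=2(\nabla S_s)\circ P_s$.

For smooth $\psi$, the function $a_s=\mathcal L_{P_s}\psi$ solves $\partial_sa_s+2\nabla S_s\cdot\nabla a_s+(\Delta S_s)a_s=0$. Hence

$$(i\partial_s+\delta\Delta)(e^{iS_s/\delta}a_s)=\delta\,e^{iS_s/\delta}\Delta a_s.$$

Duhamel's formula gives the claim for smooth $\psi$, with $S=S_1$. The general case follows by density. ∎

The second lemma is the main step. It follows the state in a trap whose strength blows up in finite time.

**Lemma 7.** *There are $\kappa,\rho_0,c>0$, depending only on $(M,g,W)$, with the following property. Let $0<h_0\le\rho\le\rho_0$ and*

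$$u(t)=(h_0-\kappa t)^{-2}.$$

*There are times $t_k\uparrow h_0/\kappa$ and linear maps $\Omega_p:C_c^\infty(B(p,\rho))\to\mathcal E_p$, $p\in\mathcal M$, such that, with $h_k=h_0-\kappa t_k$,*

$$\limsup_{k\to\infty}\|\mathcal R_{t_k}(u)\psi-J_{h_k}\Omega_p\psi\|\le c\rho\|\psi\|$$

*for every $\psi\in C_c^\infty(B(p,\rho))$ satisfying $h_0\|\nabla\psi\|\le\rho\|\psi\|$. Here $B(p,\rho)$ is the geodesic ball.*

*Proof.* Choose $\kappa>0$ such that $Q_p(x)\ge\kappa^2|x|^2$ for all $p$. Fix $p$ and let $\|\psi\|=1$. The constant $W(p)$ only contributes the factor $\exp(-iW(p)\int_0^tu)$, so we take $W(p)=0$ until the last step.

*Step 1: a model on $\mathbb R^d$.* In normal coordinates, conjugation by $(\det g)^{1/4}$ turns $-\Delta$ into $-{\rm div}(g^{-1}\nabla)+v$ on $L^2(dx)$. Here $v$ is smooth and $g^{-1}=I+O(|x|^2)$. For small $r>0$, set

$$G=\chi(|x|/r)(g^{-1}-I),\qquad w=\chi(|x|/r)(W-Q_p).$$

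Both vanish for $|x|\ge2r$. With $c$ independent of $r$,

$$|G|+|x||\nabla G|\le c|x|^2,\qquad |w|+|x||\nabla w|\le c|x|^3. \tag{6}$$

Consider on $\mathbb R^d$ the problem

$$i\partial_t\phi=-{\rm div}\big((I+G)\nabla\phi\big)+u(t)(Q_p+w)\phi,\qquad\phi(0)=(\det g)^{1/4}\psi.$$

Write $h=h_0-\kappa t=h_0e^{-\kappa s}$, so that $dt=h\,ds$ and $s\in[0,\infty)$. Put $\phi(t,x)=h^{-d/4}f(s,y)$ with $y=x/\sqrt h$. The equation becomes

$$i\partial_sf=(L_p+Z(s))f,$$

where

$$L_p=-\Delta+Q_p(y)-\frac{i\kappa}2\Big(y\cdot\nabla+\frac d2\Big),\qquad Z(s)=-{\rm div}\big(G(\sqrt h\,y)\nabla\big)+h^{-1}w(\sqrt h\,y).$$

We have

$$L_p=e^{-i\kappa|y|^2/8}\Big(-\Delta+Q_p-\frac{\kappa^2}{16}|y|^2\Big)e^{i\kappa|y|^2/8},$$

so $L_p$ is conjugate to a harmonic oscillator. In particular it has an eigenbasis, and $\langle f,L_pf\rangle$ is comparable to $\|\nabla f\|^2+\|yf\|^2$. Also, every monomial of degree at most $n$ in $(y,\partial_y)$ is bounded relative to $L_p^{n/2}$.

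For small $r$, the operator $Z(s)$ has relative bound less than one with respect to $L_p$. It is $C^1$ in $s$ as a map $D(L_p)\to L^2$. By Kato's theorem [18, Theorem X.70], the solution exists in $C^1([0,\infty),L^2)\cap C([0,\infty),D(L_p))$, and $\|f(s)\|=1$.

*Step 2: energy estimate.* We have

$$Z'(s)=\frac\kappa2\,{\rm div}\big((x\cdot\nabla G)(\sqrt h\,y)\nabla\big)+\frac\kappa h\Big(w-\frac12x\cdot\nabla w\Big)(\sqrt h\,y).$$

By (6),

$$|\langle f,Z(s)f\rangle|+|\langle f,Z'(s)f\rangle|\le c_1r\langle f,L_pf\rangle,$$

with $c_1$ independent of $r$ and $h$. Fix $r$ so small that $c_1r\le\min(1/2,\kappa/24)$ for all $p$, and let $\rho_0=r/2$.

The energy $E=\langle f,(L_p+Z)f\rangle$ satisfies $E'=\langle f,Z'f\rangle\le\kappa E/12$. The assumptions on $\psi$ give

$$h_0E(0)\le c\big(h_0^2\|\nabla\phi(0)\|^2+\|x\phi(0)\|^2\big)\le c\rho^2.$$

Therefore

$$\langle f(s),L_pf(s)\rangle\le c\,\rho^2h_0^{-1}e^{\kappa s/12}. \tag{7}$$

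*Step 3: convergence of the profile.* Let $\Pi$ be the spectral projection of $L_p$ onto $[0,\Lambda]$, with $\Lambda\ge1$. By (6), the coefficients of $Z(s)$ of order two, one and zero are bounded by $c\sqrt h\,|y|$, $c\sqrt h$ and $c\sqrt h\,|y|^3$ respectively. Hence

$$\|Z(s)\Pi\|\le c\sqrt h\,\Lambda^{3/2}.$$

Put $\tilde f(s)=e^{isL_p}f(s)$. Since $Z(s)$ is symmetric, $\|\partial_s\Pi\tilde f\|\le c\sqrt h\,\Lambda^{3/2}$. We estimate $(I-\Pi)\tilde f$ by (7). For $s\le s'\le s+1$ this gives

$$\|\tilde f(s')-\tilde f(s)\|\le c'\big(e^{-\kappa s/2}\Lambda^{3/2}+e^{\kappa s/24}\Lambda^{-1/2}\big),$$

where $c'$ may depend on $h_0$. With $\Lambda=e^{\kappa s/6}$, the right-hand side is at most $2c'e^{-\kappa s/24}$. Thus $\tilde f(s)$ converges in $L^2$ to a limit $f_\infty$, which depends linearly on $\psi$. This step applies to every $\psi\in C_c^\infty(B(p,\rho))$, with $c'$ depending on $\psi$.

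*Step 4: return to $M$.* Let $\Psi=\chi(2|x|/r)(\det g)^{-1/4}\phi$, viewed as a function on $M$. Then $\Psi(0)=\psi$. On the support of the cutoff, the model differs from the true equation only by $v$. So $\Psi$ solves (1) up to an error of norm at most $c(\|\nabla\phi\|+1)$.

By (7), $h\|\nabla_x\phi\|=\sqrt h\,\|\nabla_yf\|\le c\rho e^{-\kappa s/4}$. Duhamel's formula now gives, for all $t<h_0/\kappa$,

$$\|\mathcal R_t(u)\psi-\Psi(t)\|\le c\int_0^\infty\big(h\|\nabla\phi\|+h\big)\,ds\le c(\rho+h_0)\le2c\rho.$$

Choose $s_k\to\infty$ such that $e^{-is_kL_p}\to I$ strongly for all $p$, and let $t_k$ be the corresponding times. Then $f(s_k)\to f_\infty$, so $\Psi(t_k)-J_{h_k}f_\infty\to0$. Along a subsequence, the factors $\exp(-iW(p)\int_0^{t_k}u)$ converge to numbers $\zeta_p$. We set $\Omega_p\psi=\zeta_pf_\infty$. ∎

*Proof of Theorem 2.* Let $\rho\le\rho_0$. Choose a linear map $\iota$ on $F$, within $\rho$ of the inclusion, that sends each $F_p$ into $C_c^\infty(B_p)$. The functions in $\iota F_p$ are supported in a fixed compact subset of $B_p$. For $\sigma$ large, the time-$\sigma$ flow of $-\nabla W$ maps this set into $B(p,\rho/2)$.

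Let $P(q)=\exp_q(-\frac\sigma n\nabla W(q))$. By convergence of Euler's method, $P^n$ maps the same set into $B(p,\rho)$ when $n$ is large. Apply Lemma 6 with $\varphi=-\sigma W/(2n)$, $n$ times in succession, each time with a small enough $\delta$. By (4), we obtain $A\in\mathcal U_{\tau/2}$ and a smooth real function $\Theta$ such that

$$\|A\psi-\iota'\psi\|\le2\rho\|\psi\|\quad\text{on }F,\qquad\iota'=e^{i\Theta}\mathcal L_{P^n}\iota.$$

The space $\iota'F_p$ is a finite-dimensional subspace of $C_c^\infty(B(p,\rho))$. So we may choose $h_0\le\min(\rho,\kappa\tau/2)$ such that $h_0\|\nabla\psi\|\le\rho\|\psi\|$ on all these spaces. Let $A_k=\mathcal R_{t_k}(u)A$ and $\Omega=(\bigoplus_p\Omega_p)\iota'$, with the notation of Lemma 7. For large $k$,

$$\|A_k|_F-J_{h_k}\Omega\|\le c\rho,$$

where $c$ depends only on $(M,g,W)$.

Both $A_k$ and $J_h$ commute with $\Sigma$. Averaging $\Omega$ over $\Sigma$ therefore preserves this bound and makes $\Omega$ equivariant. Letting $k\to\infty$ gives $|\,\|\Omega\psi\|-\|\psi\|\,|\le c\rho\|\psi\|$. For $c\rho<1$, the isometry $\Omega(\Omega^*\Omega)^{-1/2}$ is then within $c\rho$ of $\Omega$. It is equivariant and maps $F_p$ into $\mathcal E_p$. It remains to take $2c\rho\le\varepsilon$. ∎

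## 3 Small-time control near the minima

We keep a single Morse potential $W$. For $\theta\in\mathbb R^{\mathcal M}$, we write $e^{i\theta}$ for the operator that multiplies the $p$-th summand of $\mathcal E$, or of $L^2(M)$, by $e^{i\theta_p}$.

Let $\mathcal K$ be the set of unitary operators $K=\bigoplus_pK_p$ on $\mathcal E$ with the following property. Given $\varepsilon,\tau>0$ and finitely many $f\in\mathcal E$, for every sufficiently small $h$ there are $B\in\mathcal U_\tau$ and $\theta\in\mathbb R^{\mathcal M}$ such that

$$\|BJ_hf-J_he^{i\theta}Kf\|<\varepsilon\quad\text{for all these }f.$$

By splitting each $f$ into its components, one sees that $\mathcal K$ is a semigroup. It is closed because $\|J_h\|\le1$.

**Theorem 8.** *Suppose that $\mathcal K$ contains every unitary operator $\bigoplus_pK_p$ commuting with $\Sigma$. Then $\mathcal G$ contains the group $\mathcal C$ of unitary operators that commute with $\Sigma$ and preserve each $L^2(B_p)$.*

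*Proof.* Let $U\in\mathcal C$, and let $F$ be as in Theorem 2. By the Peter–Weyl theorem, such spaces exhaust a dense subspace of $L^2(M)$. Apply Theorem 2 to $F+\overline{UF}$, where the bar denotes complex conjugation.

The map

$$\Omega\psi\longmapsto\overline{\Omega\,\overline{U\psi}},\qquad\psi\in F_p,$$

is a linear equivariant isometry between two finite-dimensional invariant subspaces of $\mathcal E_p$. Their orthogonal complements in their sum are isomorphic representations of $\Sigma$. Hence the map extends to an equivariant unitary operator $K_p$ of $\mathcal E_p$.

By assumption $K=\bigoplus_pK_p\in\mathcal K$. For large $k$, we can thus find $B\in\mathcal U_\tau$ and $\theta$ with $\|BJ_{h_k}-J_{h_k}e^{i\theta}K\|\le\varepsilon$ on $\Omega F$. Since $J_h$ commutes with complex conjugation, we also have

$$\|A_k^{\mathsf T}J_{h_k}K\Omega\psi-U\psi\|=\big\|J_{h_k}\Omega\,\overline{U\psi}-A_k\overline{U\psi}\big\|\le\varepsilon\|\psi\|.$$

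Consequently

$$\|A_k^{\mathsf T}BA_k\psi-e^{i\theta_p}U\psi\|\le3\varepsilon\|\psi\|,\qquad\psi\in F_p,$$

and $A_k^{\mathsf T}BA_k\in\mathcal U_{3\tau}$ by (5). Let $\varepsilon,\tau\to0$ and let $F$ increase. By compactness of the torus of phases, we conclude that for each $U\in\mathcal C$ there is $\theta$ with $e^{i\theta}U\in\mathcal G$.

It remains to remove the phases. If $U\in\mathcal G\cap\mathcal C$, choose $\theta$ with $e^{i\theta}U^{-1}\in\mathcal G$. Then $e^{i\theta}\in\mathcal G$. Its positive powers accumulate at $e^{-i\theta}$, so $U^{-1}\in\mathcal G$. Thus $\mathcal G\cap\mathcal C$ is a closed group. As the phases are central in $\mathcal C$, it contains all commutators of $\mathcal C$.

Finally, $\mathcal C$ is the product of the unitary groups of the multiplicity spaces of $\Sigma$ in the $L^2(B_p)$. Multiplication by $W$ acts on each of these spaces and has no eigenvector, because the level sets of $W$ have measure zero. So every nonzero multiplicity space is infinite-dimensional. In such a space, the special unitary groups of finite-dimensional subspaces are generated by commutators, and their union is strongly dense in the unitary group. Hence $\mathcal C\subset\mathcal G$. ∎

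The next lemma provides the first elements of $\mathcal K$.

**Lemma 9.** *Fix $t\ge0$ and $a\in\mathbb R$. As $h\to0$, uniformly for $f$ in bounded subsets of the Schwartz space $\mathscr S(T_pM)$, we have in $L^2(M)$*

$$e^{ith\Delta}J_hf=J_he^{it\Delta}f+O(h),$$

$$e^{-iaW/h}J_hf=e^{-iaW(p)/h}J_h\,e^{-iaQ_p}\big(1-ia\sqrt h\,C_p\big)f+O(h).$$

*In particular, $e^{it\Delta}$ for $t\ge0$ and $\bigoplus_pe^{-iaQ_p}$ for $a\in\mathbb R$ belong to $\mathcal K$.*

*Proof.* Since $g^{-1}=I+O(|x|^2)$, we have $h\Delta J_hf-J_h\Delta f=O(h)$. The terms involving derivatives of the cutoff are $O(h^\infty)$. Duhamel's formula gives the first expansion. The second follows from

$$h^{-1}\big(W(\sqrt h\,y)-W(p)\big)=Q_p(y)+\sqrt h\,C_p(y)+O(h|y|^4).$$

The last statement follows from (4) and the fact that $th\to0$. ∎

We now collect some standard ways of enlarging a closed semigroup $\mathcal K'$ of unitary operators on $L^2(\mathbb R^d)$. Let $\mathfrak w$ be the set of self-adjoint operators $A$ such that $e^{-itA}\in\mathcal K'$ for all $t\ge0$, and let $\mathfrak k=\mathfrak w\cap(-\mathfrak w)$.

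**Lemma 10.**

*(i) If $A_1,\dots,A_n\in\mathfrak w$ are defined on $\mathscr S$ and their sum is essentially self-adjoint there, then its closure belongs to $\mathfrak w$.*

*(ii) If $A\in\mathfrak w$ has an orthonormal eigenbasis, then $A\in\mathfrak k$.*

*(iii) The set $\mathfrak k$ is invariant under conjugation by $e^{itA}$ for $A\in\mathfrak k$. Its bounded elements form a real vector space, closed under $i[\cdot,\cdot]$ and under strong limits of bounded sequences.*

*(iv) Let $\varphi,\varphi'\in\mathfrak k$ be real polynomials. If $\Delta\in\mathfrak k$, then $\nabla\varphi\cdot\nabla\varphi'\in\mathfrak k$. If $\partial_a^2\in\mathfrak k$, then $\partial_a\varphi\,\partial_a\varphi'\in\mathfrak k$. Finite almost everywhere limits of functions in $\mathfrak k$ belong to $\mathfrak k$.*

*(v) Let $D_1,\dots,D_n\in\mathfrak k$ be diagonal in an orthonormal basis $(e_j)$, with joint eigenvalues $\mu_j\in\mathbb R^n$. Let $B\in\mathfrak k$ be bounded and let $\omega\in\mathbb R^n$. Let $B_\omega$ be obtained from $B$ by keeping only the entries $\langle e_j,Be_l\rangle$ with $\mu_j-\mu_l=\omega$. Then $\zeta B_\omega+\bar\zeta B_\omega^*\in\mathfrak k$ for all $\zeta\in\mathbb C$.*

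*Proof.* By Chernoff's product formula [9], $(e^{-itA_1/k}\cdots e^{-itA_n/k})^k$ converges strongly to the group generated by the closure of the sum. This gives (i). Item (ii) is recurrence. Item (iii) follows from the product and commutator formulas for bounded operators, and from the exponential series. It holds on any Hilbert space.

For (iv) we argue as in [8]. The operators $e^{-i\varphi/\sqrt\delta}(-\delta\Delta)e^{i\varphi/\sqrt\delta}$ belong to $\mathfrak k$ and converge to $|\nabla\varphi|^2$ on the common core $\mathscr S$. So their groups converge strongly [18, Theorems VIII.21 and VIII.25(a)]. Polarization gives the first claim, and the second is proved in the same way. The third follows from dominated convergence.

For (v), testing on the basis shows that $B_\omega$ is the strong limit, as $T\to\infty$, of

$$T^{-n}\int_{[0,T]^n}e^{-i\omega\cdot t}\,e^{it\cdot D}Be^{-it\cdot D}\,dt.$$

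Since $B_\omega^*=B_{-\omega}$, the operator $\zeta B_\omega+\bar\zeta B_\omega^*$ is a limit of averages of conjugates of $B$ with real weights. We conclude by (iii). ∎

For a closed subspace $X$, let $U(X)$ be its unitary group, extended by the identity on $X^\perp$.

**Lemma 11.** *Let $(X_j)$ be closed subspaces of $L^2(M)$ containing a common unit vector $\phi$, and let $X$ be their closed span. If $U(X_j)\subset\mathcal G$ for all $j$, then $U(X)\subset\mathcal G$.*

*Proof.* Apply Lemma 10(iii) to $\mathcal G$. The operator $i(|v\rangle\langle\phi|-|\phi\rangle\langle v|)$ is real-linear in $v$, so it belongs to $\mathfrak k$ for all $v\in\sum_jX_j$. On any finite-dimensional subspace of $\sum_jX_j$ containing $\phi$, these operators and their brackets span all self-adjoint operators. The unitary groups of these subspaces have dense union in $U(X)$. ∎

## 4 Example: the spheres

*Proof of Theorem 3.* Every element of $\mathcal G$ commutes with $O_e$. For the converse we apply Theorem 8 with $W=e\cdot q$ and $\Sigma=O_e$. The only local minimum is $-e$, and its basin is $S^d\setminus\{e\}$. So we must show that $\mathcal K$ contains all unitary operators of $L^2(\mathbb R^d)$ commuting with $O(d)$. We use Lemma 10 with $\mathcal K'=\mathcal K$.

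*Step 1: reversal of the sign.* In normal coordinates $W=-\cos|x|$, so Lemma 9 gives $-\Delta\in\mathfrak w$ and $|y|^2\in\mathfrak k$. Since $|\nabla W|^2=1-W^2$, (4) gives

$$e^{2ibW}e^{-ib|\nabla W|^2}=e^{-2ib}e^{ib(1+W)^2}\in\mathcal G,\qquad b\ge0.$$

We have $(1+W)^2=|x|^4/4+O(|x|^6)$. Taking $b=4t/h^2$ and using dominated convergence, we get $e^{it|y|^4}\in\mathcal K$ for $t\ge0$. That is, $-|y|^4\in\mathfrak w$.

By (i) and (ii), $N=-\Delta+|y|^2$ belongs to $\mathfrak k$. Then $\Delta=-N+|y|^2\in\mathfrak w$, so $\Delta\in\mathfrak k$. Next, $\Delta-|y|^4\in\mathfrak w$ by (i). This operator has compact resolvent, so it belongs to $\mathfrak k$ by (ii). Hence

$$|y|^4=(-\Delta+|y|^4)+\Delta\in\mathfrak w,$$

and $|y|^4\in\mathfrak k$.

Since $\nabla|y|^4\cdot\nabla|y|^{2k}=8k|y|^{2k+2}$, item (iv) gives $|y|^{2k}\in\mathfrak k$ for all $k\ge1$. By the Weierstrass theorem and (iv), $\min(|y|^2,R)\in\mathfrak k$ for every $R>0$.

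*Step 2: selection of transitions.* Write $L^2(\mathbb R^d)=\bigoplus_\ell\mathcal X_\ell\otimes\mathcal Y_\ell$, where $\mathcal Y_\ell$ is the space of spherical harmonics of degree $\ell$ and $\mathcal X_\ell$ is the radial factor. If $d=1$, then $\ell\in\{0,1\}$. The $\mathcal Y_\ell$ are inequivalent irreducible representations of $O(d)$, so the unitary operators commuting with $O(d)$ form the group $\prod_\ell U(\mathcal X_\ell)$.

The Laguerre functions give an orthonormal basis $e_{n,\ell}$ of $\mathcal X_\ell$, indexed by $n=\ell,\ell+2,\dots$ Put $\nu=n+d/2$ and $\gamma_\ell=\ell+d/2-1$. With a suitable choice of signs, the three-term recurrence reads

$$Ne_{n,\ell}=2\nu\,e_{n,\ell},\qquad|y|^2e_{n,\ell}=\nu\,e_{n,\ell}+b_{n,\ell}\,e_{n+2,\ell}+b_{n-2,\ell}\,e_{n-2,\ell},$$

where $b_{n,\ell}=\frac12\sqrt{(\nu+1)^2-\gamma_\ell^2}>0$ and $b_{\ell-2,\ell}=0$.

Averaging $e^{itN}|y|^4e^{-itN}$ over $t=0,\pi/6,\pi/3$ removes the off-diagonal entries. The result is the operator $D$ given by

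$$De_{n,\ell}=(\nu^2+b_{n,\ell}^2+b_{n-2,\ell}^2)\,e_{n,\ell}=\tfrac12(3\nu^2+1-\gamma_\ell^2)\,e_{n,\ell}.$$

It has an eigenbasis in $\mathscr S$, so it is essentially self-adjoint there. By (i) and (iii), $D\in\mathfrak k$.

For the pair $(N,D)$, the transition $e_{n,\ell}\to e_{n+2,\ell}$ has frequency $\omega=(4,6(\nu+1))$. Among the transitions that preserve $\ell$, this frequency determines both $n$ and $n+2$. Apply (v) to $B=\min(|y|^2,R)$ and let $R\to\infty$. With $E_{n,\ell}=|e_{n+2,\ell}\rangle\langle e_{n,\ell}|\otimes I$, we obtain

$$\sum_\ell b_{n,\ell}\big(\zeta E_{n,\ell}+\bar\zeta E_{n,\ell}^*\big)\in\mathfrak k\qquad\text{for all }n\text{ and }\zeta. \tag{8}$$

The sum is finite, since it runs over $\ell\le n$ with $\ell\equiv n$ modulo $2$.

*Step 3: separation of the sectors.* For $\zeta=1$ and $\zeta=i$, the summands in (8) are $b_{n,\ell}$ times two Pauli matrices, acting on mutually orthogonal blocks. Iterated brackets therefore give (8) with $b_{n,\ell}$ replaced by $b_{n,\ell}^{2k+1}$, for every $k\ge0$.

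For fixed $n$, the numbers $b_{n,\ell}$ in the sum are distinct and positive. Indeed, the $\gamma_\ell$ are distinct and nonnegative if $d\ge2$, and the sum has one term if $d=1$. By Vandermonde's determinant, each $\zeta E_{n,\ell}+\bar\zeta E_{n,\ell}^*$ belongs to $\mathfrak k$.

These operators generate the special unitary group of ${\rm span}\{e_{n,\ell}:n\le n_0\}$, separately for each $\ell$ and for every $n_0$. Finite products of such groups are strongly dense in $\prod_\ell U(\mathcal X_\ell)$. Hence this group is contained in $\mathcal K$. ∎

*Proof of Corollary 4.* (a) Let $e=(1,0,0)$. The operators $e^{it\Delta}$ and $e^{if(q_1)}$ commute with $O_e$. So does the half-turn $(q_1,q_2,q_3)\mapsto(q_1,-q_2,-q_3)$, which is central in $O_e$. It sends $Y^j_{\mp j}$ to $(-1)^jY^j_{\pm j}$.

(b) The unitary operators commuting with $O_e$ are the maps $f_\ell\mapsto U_{|\ell|}f_\ell$, where the $U_{|\ell|}$ are arbitrary unitary operators of $L^2(\sin\beta\,d\beta)$. The stated conditions describe the orbit of $\psi$ under this group. This orbit is closed, contains every trajectory starting from $\psi$, and equals $\mathcal G\psi$ by Theorem 3.

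(c) Let $m=2$. All propagators preserve the spaces $L^2_\pm$ of functions that are even or odd in $q_3$. Theorem 3 applies to every unit vector $e$ of the plane $q_3=0$.

Let $X_e$ be the space of square-integrable functions of $e\cdot q$. Then $U(X_e)\subset\mathcal G$, and every $X_e$ contains the constants. The functions $(e\cdot q)^n$ span the polynomials in $q_1,q_2$, which are dense in $L^2_+$. By Lemma 11, $U(L^2_+)\subset\mathcal G$.

Let $e'$ be a unit vector of the same plane, orthogonal to $e$. Let $X_e'$ and $X_e''$ be the closures of $q_3X_e$ and $(e'\cdot q)X_e$. Any unitary operator of $X_e'$ extends to one commuting with $O_e$, which acts by a copy of it on $X_e''$ and by the identity elsewhere. Since $X_e''\subset L^2_+$, this copy can be cancelled by an element of $U(L^2_+)$. So $U(X_e')\subset\mathcal G$. The spaces $X_e'$ all contain $q_3$, and their closed span is $L^2_-$. Lemma 11 gives $U(L^2_-)\subset\mathcal G$.

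If $m=3$, the spaces $X_e$ with $e\in S^2$ span a dense subspace of $L^2(S^2)$, and Lemma 11 applies directly. ∎

## 5 Example: potentials with a cubic term

*Proof of Theorem 5.* We only use the potential $W$.

*Step 1: a finite-dimensional Lie algebra.* In Steps 1–3, the index $a$ runs over all pairs formed by a minimum and a coordinate at that minimum. To each such index we attach canonical variables $(y_a,\eta_a)$. A polynomial in the variables at $p$ acts on $\mathcal E_p$ by Weyl quantization, and as zero on the other summands.

Let $\mathfrak l$ be the span of all $y_a^2$, $y_a\eta_a$ and $\eta_a^2$. Under the Poisson bracket, it is a direct sum of copies of $\mathfrak{sl}_2(\mathbb R)$. Let $\mathcal V$ be the direct sum over $p$ of the spaces of real homogeneous cubics in the variables at $p$. Then $\mathcal V=\bigoplus_\mu\mathcal V_\mu$, where $\mathcal V_\mu$ consists of the polynomials of degree $\mu_a$ in $(y_a,\eta_a)$ for each $a$. The $\mathcal V_\mu$ are pairwise inequivalent irreducible $\mathfrak l$-modules.

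Put $X=\sum_a\eta_a^2$, $Q=\sum_pQ_p$ and $C=\sum_pC_p=\sum_\mu c_\mu y^\mu$. In $\mathfrak l\ltimes\mathcal V$, with $\mathcal V$ abelian, let $\mathfrak g$ be the subalgebra generated by $X$ and $Q+C$. We claim that

$$\mathfrak g=\mathfrak l\ltimes\mathcal V',\qquad\text{where }\mathcal V'=\mathfrak g\cap\mathcal V\text{ contains every }\mathcal V_\mu\text{ with }c_\mu\ne0. \tag{9}$$

The bracket $\{X,Q\}$ is a nonzero multiple of $\sum_a\lambda_ay_a\eta_a$. By (H1), it acts with distinct eigenvalues on the $y_a^2$ and the $\eta_a^2$. So $X$ and $Q$ generate $\mathfrak l$, and $\mathfrak g$ projects onto $\mathfrak l$. It follows that $\mathcal V'$ is a submodule, hence a sum of some of the $\mathcal V_\mu$.

The quotient $\mathfrak g/\mathcal V'$ is the graph of a cocycle $\mathfrak l\to\mathcal V/\mathcal V'$. By Whitehead's first lemma, this cocycle is a coboundary. So there is $\Phi\in\mathcal V$ such that $\{X,\Phi\}$ and $\{Q,\Phi\}-C$ belong to $\mathcal V'$.

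Suppose that $\mathcal V_\mu\not\subset\mathcal V'$. Let $\xi(y)\cdot\eta$ be the part of the $\mathcal V_\mu$-component of $\Phi$ that is linear in $\eta$. Comparing degrees in $\eta$ gives

$$\{X,\xi\cdot\eta\}=0,\qquad\{Q,\xi\cdot\eta\}=c_\mu y^\mu.$$

The first equation says that $\xi$ is a Euclidean Killing field, hence affine. Since $\xi$ is homogeneous of degree two, $\xi=0$, and so $c_\mu=0$. Thus $C\in\mathcal V'$, whence $Q\in\mathfrak g$ and $\mathfrak l\subset\mathfrak g$. This proves (9).

*Step 2: controllability on the group.* Let $\mathbf L$ be the product of the corresponding copies of $SL_2(\mathbb R)$, and let $\mathbf G=\mathbf L\ltimes\mathcal V'$. Let $\mathbf S\subset\mathbf G$ be the semigroup generated by $\exp(tX)$, $t\ge0$, and $\exp(t(Q+C))$, $t\in\mathbb R$. Since $X$ and $Q+C$ generate $\mathfrak g$, the semigroup $\mathbf S$ has nonempty interior [14].

The closure of its projection to $\mathbf L$ contains $\exp(t(X+Q))$ for $t\ge0$. This one-parameter group is relatively compact, so the closure contains it for all $t$. It then contains $\exp(-tX)$ as well, and so equals $\mathbf L$. A dense subsemigroup with nonempty interior is the whole group, so $\mathbf S$ projects onto $\mathbf L$. So does ${\rm int}\,\mathbf S$, because $\mathbf S\cdot{\rm int}\,\mathbf S\subset{\rm int}\,\mathbf S$.

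Choose an element of ${\rm int}\,\mathbf S$ above $-I$. Since $-I$ acts as $-1$ on cubics, the square of this element is the identity. Hence $\mathbf S$ contains a neighbourhood of the identity, and $\mathbf S=\mathbf G$ by connectedness.

*Step 3: cubic phases.* Take a word in the generators of $\mathbf S$. Replace $\exp(tX)$ by $e^{ith\Delta}$ and $\exp(t(Q+C))$ by $e^{-itW/h}$, and call the resulting product $U_h$. By Lemma 9, uniformly on bounded sets of Schwartz functions,

$$U_hJ_hf=J_he^{i\theta}\Lambda\,(1-i\sqrt h\,B)f+O(h).$$

Here $\theta$ depends on $h$, $\Lambda$ is the product of the quadratic exponentials, and $B\in\mathcal V'$.

Such pairs multiply by the rule $(\Lambda,B)(\Lambda',B')=(\Lambda\Lambda',\Lambda'^{-1}B\Lambda'+B')$. Conjugation by $\Lambda$ acts on Weyl symbols by the associated linear symplectic map, and this map determines $\Lambda$ up to a factor $e^{i\theta}$. So the rule is the group law of $\mathbf G$, and by Step 2 every element of $\mathbf G$ arises from some word. In particular, $e^{it\partial_a^2}$ and $e^{ity_a^2}$ belong to $\mathcal K$ for all real $t$.

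Now let $B=\pm y_a^2y_b$, with $a,b$ at the same minimum. By (H2) and (9), $B\in\mathcal V'$. So there is a word for which

$$U_hJ_hf=J_he^{i\theta}e^{-i\sqrt hB}f+O(h).$$

Fix $t>0$ and a Schwartz function $f$. The functions $e^{-isB}f$, $0\le s\le t$, are bounded in the Schwartz space. Repeating the word $n=\lfloor t/\sqrt h\rfloor$ times therefore gives

$$U_h^nJ_hf=J_he^{in\theta}e^{-itB}f+O(\sqrt h).$$

The free evolutions in $U_h^n$ have total duration $O(nh)=O(\sqrt h)$, and the other factors belong to $\mathcal G$. Hence $e^{-itB}\in\mathcal K$.

*Step 4: all unitary operators at one minimum.* Fix $p$, and apply Lemma 10 to the elements of $\mathcal K$ that act as the identity on the other summands. We know that $\partial_a^2$, $y_a^2$ and $y_a^2y_b$ belong to $\mathfrak k$ for $1\le a,b\le d$. By (iv), so do $y_a^2y_b^2$ and $y_a^k$ for all $k\ge2$. So does every continuous real function of $y_a$, since it is an almost everywhere limit of polynomials divisible by $y_a^2$.

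Let $N_a=-\partial_a^2+y_a^2$, which belongs to $\mathfrak k$. Conjugation by $e^{i\pi N_a/4}$ turns $y_a^2$ into $-\partial_a^2$. Summing four conjugates of $y_a^2y_b^2$ thus gives $N_aN_b\in\mathfrak k$ for $a\ne b$. Averaging $y_a^4$ as in Section 4 gives $\frac38(N_a^2+1)\in\mathfrak k$.

These operators are diagonal in the Hermite basis, indexed by $n\in\mathbb N^d$. Consider the transition that raises $n_a$ by one. Its frequencies for the $N_b$ determine the increment, and those for the $N_aN_b$ and for $N_a^2+1$ then determine $n$.

Apply (v) to $y_a$ truncated at $\pm R$. The selected entry is nonzero for large $R$. So $\zeta E+\bar\zeta E^*\in\mathfrak k$ for the matrix unit $E$ of each such transition. These operators generate the special unitary group of every box $\{0,\dots,n_0\}^d$. By density, $\mathcal K$ contains $U(\mathcal E_p)$.

*Step 5: connecting the basins.* Theorem 8, with $\Sigma$ trivial, gives $\prod_pU(L^2(B_p))\subset\mathcal G$. In particular $\mathcal G$ contains all multiplications by phases. By Lemma 6 and (5), it then contains $\mathcal L_P$ and $\mathcal L_P^{-1}=\mathcal L_P^{\mathsf T}$ for all the maps $P$ of that lemma.

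The group generated by these maps has open orbits, so it is transitive on $M$. Conjugating $U(L^2(B_p))$, we obtain a finite cover of $M$ by open sets $O$ with $U(L^2(O))\subset\mathcal G$. Since $M$ is connected, we can order these sets so that each meets the union of the previous ones. Repeated use of Lemma 11 ends the proof. ∎

## 6 Conclusion

For a linear molecule in one or two fields of unrestricted amplitude, symmetry is the only obstruction to approximate control in arbitrarily small time. The missing sign in (4) is supplied by the recurrence of a quartic oscillator. This recurrence may take very long, but Theorem 2 lets it run at a scale where each unit of oscillator time costs a physical time $h$.

We have not decided whether $e^{+i|\nabla W|^2}\in\mathcal G$ for every smooth $W$ on a closed manifold. Our proof needs a nondegenerate anharmonic term at the minima, and some assumption is necessary for full small-time controllability [3]. The proof also gives no useful bound on the controls, whose amplitudes can be far beyond the range where the rigid rotor is an accurate model.

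## Appendix A. Moderate controls preserve the sign

The following observation is a version of the classical quadratic obstruction, which is expressed through the primitive of the control [10]. See [11] for a recent discussion of quadratic brackets in this setting.

**Proposition 12.** *Consider (1) with a single potential $W$. Let $T_k\to0$, and suppose that the primitives $v_k(t)=\int_0^tu_k$ are bounded in $L^2(0,T_k)$. Then, strongly,*

$$\mathcal R_{T_k}(u_k)-\exp\big(-iv_k(T_k)W-i\|v_k\|_{L^2}^2|\nabla W|^2\big)\longrightarrow0.$$

*For system (2), such propagators cannot converge to $e^{+i|\nabla W|^2}$.*

*Proof.* Put $b_k(t)=\int_0^tv_k^2$ and $S=-v_kW-b_k|\nabla W|^2$. For smooth $\psi$,

$$(i\partial_t+\Delta-u_kW)(e^{iS}\psi)=e^{iS}\Big[\big(v_k^2|\nabla W|^2-|\nabla S|^2\big)\psi+2i\nabla S\cdot\nabla\psi+i(\Delta S)\psi+\Delta\psi\Big].$$

The terms in $v_k^2$ cancel, and $b_k$ is bounded. So the right-hand side has norm $O(1+|v_k(t)|)$, and its time integral is $O(\sqrt{T_k})$. Duhamel's formula and density give the limit.

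For (2), convergence to $e^{i|\nabla W|^2}$ would give $e^{-ia_kW-i(1+\beta_k)(1-W^2)}\to1$ in $L^2$, with $a_k\in\mathbb R$ and bounded $\beta_k\ge0$. By the Riemann–Lebesgue lemma, $(a_k)$ is bounded. Along a subsequence we obtain $e^{-iaW-i(1+\beta)(1-W^2)}\equiv1$ with $\beta\ge0$, which is impossible. ∎

The pulses behind (4) have a primitive of size $\delta^{-1/2}$ during a time $\delta$, so they are of this kind. In the trap of Lemma 7, the $L^2$ norm of the primitive tends to infinity.
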